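# Exact minimax estimation of the conditional tail copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional tail copula describes how the dependence between the extremes of $d$ variables varies with a covariate. We determine its asymptotic minimax risk in supremum norm, constant included, when it is Hölder continuous of order $s\le 1$ in the covariate and satisfies a second-order condition of power type. The constant is explicit and depends on the margins through one factor. This factor is $\sqrt{d-1}/(\sqrt d+\sqrt{d-1})$ if the margins are known or have a larger Hölder exponent. It is $1/2$ if the margins have, on a relative scale, the same exponent and a larger Hölder constant. Neither result requires differentiability of the tail copula. For classes of smooth tail copulas with a large enough smoothness constant, the value $1/2$ extends to a range of rougher margins. The optimal estimators are tuned with the parameters of the class, and they give simultaneous confidence bands of asymptotically smallest maximal width.

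**AMS Subject Classifications:** 62G05, 62G15, 62G20, 62G32.

**Keywords:** Tail copula, Covariate, Exact minimax constant, Confidence band, Ranks.

## 1 Introduction

The chance that several assets crash together, or that several rivers flood together, often depends on an observed covariate. Let $(X,Y)\in\mathbb R^p\times\mathbb R^d$, $d\ge2$, and suppose that the conditional survival functions $\bar F_i(\cdot|x)$ of the components of $Y$ are continuous. Put $U_i=\bar F_i(Y_i|X)$ and $S(u|x)=\mathbb P(U\le u|X=x)$, where inequalities between vectors are componentwise. The conditional tail copula is
$$\Lambda(y|x)=\lim_{\alpha\to0^+}\alpha^{-1}S(\alpha y|x),\qquad y\in[0,\infty)^d. \tag{1}$$
It is homogeneous of degree one, non-decreasing and 1-Lipschitz in each $y_i$, and bounded by $\min_i y_i$.

Without a covariate, the optimal rates for estimating tail dependence are due to Drees and Huang [10]. Rank estimators can have a smaller variance than their counterparts based on the true margins [3], and they admit uniform linearizations under smoothness conditions [4]. Without differentiability, the limits need not be Gaussian [5], although concentration bounds remain available [15].

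The conditional problem was introduced by Gardes and Girard [13]. Their main result, Theorem 2, concerns a kernel estimator with bandwidth $h$ and sample fraction $\alpha$, at one point $(x,y)$ where $\Lambda(y|x)>0$. Its error is
$$(nh^p\alpha)^{-1/2}\xi_n+O_{\mathbb P}(\eta_n^{-1}),\qquad \xi_n\xrightarrow{d}\mathcal N\big(0,\|K\|_2^2\Lambda(y|x)/g(x)\big),$$
where $g$ is the density of $X$ and $\eta_n$ is the rate of the marginal estimators. The theorem assumes a von Mises condition on the margins and a continuously differentiable copula. The behavior in $x$ and the construction of confidence regions are left open there. Escobar-Bach, Goegebeur and Guillou [11, 12] obtained weak convergence in $y$ and bias corrections for the related stable tail dependence function, still at a fixed $x$. Uniform bands have recently been built for a time-varying extreme-value index [19].

This paper treats the error uniformly in $(x,y)$ and identifies the smallest value that any estimator can achieve. For the Hölder classes of Theorem 3, the minimax risk is equivalent to an explicit multiple of
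$$(\log n/n)^{1/(2+p/s+1/\rho)},$$
where $s\le1$ is the Hölder exponent and $\rho$ is the second-order exponent. The multiple takes two different values according to the regularity of the margins. We also obtain pointwise normal approximations with a smaller variance than in [13]. For smooth tail copulas, they hold even when the margins are estimated more slowly than $\Lambda$. No domain of attraction condition is used. On the other hand, our assumptions are uniform over a set of covariate values, so they are not nested with the pointwise assumptions of [13].

Several ingredients are borrowed. Exact constants in supremum norm, and the method of many independent tests, go back to Korostelev [18] and Donoho [7]; see [2] for a multivariate kernel of the shape used here. Perturbing a tail inside a second-order envelope follows [16, 8]. Averaging over thresholds appears in [6, 1], preliminary adjustment of the margins in [14], and local blocks in [9]. The new ingredients are the variance inequalities of Lemma 3, their use for rank statistics that cannot be linearized, and the copulas of Lemma 5, which show that the resulting constants cannot be improved.

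The estimators are defined in Section 2 and the results are stated in Section 3. Section 4 gives examples and Section 5 concludes. The proofs are in Section 6 and the Appendix.

## 2 Estimation of the conditional tail copula

Let $(X_j,Y_j)$, $j=1,\dots,n$, be independent copies of $(X,Y)$, and let $U_{i,j}=\bar F_i(Y_{i,j}|X_j)$. An *$\ell$-cell* is a cube of the regular partition of $\mathbb R^p$ with side $\ell$. We write $j\in C$ when $X_j\in C$, and $N_C$ for the number of such indices.

Given approximations $\hat U_j$ of $U_j$ and a number $\gamma\in[0,1]$, the copula is first estimated on each $\ell$-cell by
$$\hat S_C(u)=\frac1{N_C}\sum_{j\in C}\Big[\mathbb I\{\hat U_j\le u\}-\frac\gamma d\sum_{i=1}^d\big(\mathbb I\{\hat U_{i,j}\le u_i\}-u_i\big)\Big],$$
with $\hat S_C=0$ on empty cells. The second term is a control variate.

These estimators are then smoothed in both the covariate and the threshold. Let $K(z,t)$ be a bounded probability density on $\mathbb R^p\times(0,\infty)$. We assume that it vanishes unless $|z|\le1$ and $t\le1$, and that it is non-increasing and left-continuous in $t$. Then $K(z,t)=\nu_z([t,\infty))$ for a positive measure $\nu_z$ on $(0,1]$. For a bandwidth $h$ and a sample fraction $\alpha$, set
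$$\hat\Lambda(y|x)=\frac1\alpha\sum_C\int\hat S_C(\alpha ty)\,\nu_{C,x}(dt),\qquad \nu_{C,x}=\int\mathbb I\{x+hz\in C\}\,\nu_z\,dz. \tag{2}$$
With $\gamma=0$ and $K(z,t)=K_0(z)\mathbb I\{t\le1\}$, this is a binned analogue of the estimator of [13].

If the margins are known, one takes $\hat U_j=U_j$. Otherwise one may use local ranks. Given a second side length $k$, they are
$$\hat U_{i,j}=N_D^{-1}\,\#\{l\in D:\ Y_{i,l}\ge Y_{i,j}\}, \tag{3}$$
where $D$ is the $k$-cell containing $X_j$.

## 3 Main results

Let $\mathcal X$ be a closed cube in the interior of a closed cube $\mathcal X^+\subset\mathbb R^p$. The density $g$ is fixed, continuous and positive on $\mathcal X^+$, and $g_0=\min_{\mathcal X}g$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. The constants $B,L,\rho>0$, $s\in(0,1]$ and $u_0\in(0,1/8]$ are fixed.

**H.1** For $x\in\mathcal X^+$, the limit (1) exists and $|S(u|x)-\Lambda(u|x)|\le B\|u\|^{1+\rho}$ whenever $\|u\|\le u_0$.

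**H.2** For $x,x'\in\mathcal X^+$ and $y\in(0,1]^d$, $|\Lambda(y|x)-\Lambda(y|x')|\le L|x-x'|^s$.

The next condition asks that a window contain a slowly growing number of cells.

**H.3** $h\to0$, $\alpha\to0$, $h/\ell\to\infty$, $(h/\ell)^p=o(\log(1/h))$ and $n\ell^p\alpha\ge(\log n)^3$.

Put $m_n=nh^p\alpha$ and
$$v_n=\Big(\frac{2\log h^{-p}}{m_n}\Big)^{1/2},\qquad b_n=\iint K(z,t)\big\{Lh^s|z|^s+(1+\rho)B\alpha^\rho t^\rho\big\}\,dt\,dz .$$
For a variance function $\Sigma$, two conclusions are considered. The first is the uniform bound
$$\sup_{x\in\mathcal X,\ y\in(0,1]^d}\bigg(|\hat\Lambda(y|x)-\Lambda(y|x)|-b_n-v_n\|K\|_2\sqrt{\frac{\Sigma(\Lambda(y|x))}{g(x)}}\bigg)_+=o_{\mathbb P}(b_n+v_n). \tag{4}$$
The second is that, at each $(x,y)\in\mathcal X\times(0,1]^d$,
$$m_n^{1/2}\big(\hat\Lambda(y|x)-\Lambda(y|x)\big)\approx\mathcal N(0,\sigma_n^2),\qquad \sigma_n^2\le\frac{\|K\|_2^2\,\Sigma(\Lambda(y|x))}{g(x)}+o_{\mathbb P}(1). \tag{5}$$
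Here $\sigma_n$ is a function of the covariates. The symbol $\approx$ means that the Lévy distance between the conditional law given the covariates and the normal law tends to zero in probability.

We begin with margins that are known or accurately estimated. Their error is measured by
$$e_n=\alpha^{-1}\max\big|\min(\hat U_{i,j},2\alpha)-\min(U_{i,j},2\alpha)\big|,$$
where the maximum is over all $i$ and all $j$ such that $X_j$ is within distance $2h$ of $\mathcal X$.

**Theorem 1.** *Suppose* **H.1**–**H.3** *hold. Let $\gamma\in[0,1]$ and*
$$\Sigma(\lambda)=(1-\gamma)^2\lambda+\gamma^2(1-1/d)(1-\lambda).$$
*(i) If $e_n=o_{\mathbb P}(v_n)$, then (4) holds.*

*(ii) If $e_n+b_n=o_{\mathbb P}(m_n^{-1/2})$, then (5) holds.*

The choice $\gamma=0$ gives the factor $\Sigma(\lambda)=\lambda$ of [13]. For a given $\lambda$, the best $\gamma$ reduces it to $\lambda(1-\lambda)(d-1)/(d-1+\lambda)$. The choice $\gamma=1-\sigma_d$, where
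$$\sigma_d=\frac{\sqrt{d-1}}{\sqrt d+\sqrt{d-1}},$$
makes $\Sigma$ constant and equal to $\sigma_d^2$.

We now turn to ranks computed on cells smaller than the window, so that the marginal errors are no longer negligible. Let $\delta_k=(\log n/(nk^p\alpha))^{1/2}$, and define the oscillation
$$\omega_k=\sup u^{-1}|\bar F_i(z|x')-\bar F_i(z|x)|.$$
The supremum is over all $i$, all $x,x'\in\mathcal X^+$ with $|x-x'|\le k\sqrt p$, all $u\in[1/n,2\alpha]$ and all $z$ with $\bar F_i(z|x)\le u$. The following smoothness condition is used only where it is mentioned.

**H.4** For $x\in\mathcal X^+$, $\Lambda(\cdot|x)$ is differentiable on $(0,\infty)^d$. Moreover, for all $y\in(0,\infty)^d$ and $v\in[0,\infty)^d$,
$$|\Lambda(v|x)-v^\top\nabla\Lambda(y|x)|\le A\sum_i(v_i-y_i)^2/y_i .$$

**Theorem 2.** *Suppose* **H.1**–**H.3** *hold. Use the ranks (3) and $\gamma=0$, and let $\Sigma(\lambda)=\lambda(1-\lambda)$.*

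*(i) If $k=\ell$ and $\omega_k=o(v_n)$, then (4) holds.*

*(ii) Suppose* **H.4** *holds and $\ell/k$ is an integer, and put $r_n=\omega_k^2+\delta_k^{3/2}$. If $r_n=o(v_n)$, then (4) holds. If $r_n+b_n=o(m_n^{-1/2})$, then (5) holds.*

Part (i) applies to non-differentiable tail copulas. Part (ii) gives a normal approximation when the margins are estimated no faster than $\Lambda$. In that situation, Theorem 2(i) of [13] gives only the order of the error.

To state the optimality result, we need a class of margins. Let $M>0$, $\beta\in(0,1]$, $\kappa\in[0,1]$ and $\varphi(u)=u(1-\log u)^\kappa$, with $\varphi(0)=0$.

**H.5** For all $i$, $z\in\mathbb R$ and $x,x'\in\mathcal X^+$,
$$|\bar F_i(z|x)-\bar F_i(z|x')|\le M|x-x'|^\beta\,\varphi\big(\max\{\bar F_i(z|x),\bar F_i(z|x')\}\big).$$

Let $\varpi_p$ be the volume of the unit ball of $\mathbb R^p$, let $a=2+p/s+1/\rho$, and put
$$\varepsilon_n=\left(\frac{\sigma^2\,\Gamma(a)\,L^{p/s}\{(1+\rho)B\}^{1/\rho}}{g_0\,\varpi_p\,\Gamma(p/s)\,\Gamma(1+1/\rho)}\cdot\frac{\log n}{n}\right)^{1/a}. \tag{6}$$
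The supremum norm over $\mathcal X\times(0,1]^d$ is denoted by $\|\cdot\|_\infty$.

**Theorem 3.** *Let $\mathcal P$ be the class of all distributions with covariate density $g$ and continuous conditional margins that satisfy* **H.1**, **H.2** *and the conditions of one fixed case below. Define $\sigma$ accordingly.*

*(i) The conditional margins are given and known, or* **H.5** *holds with $\beta>s$. Then $\sigma=\sigma_d$.*

*(ii)* **H.5** *holds with $\beta=s$, $\kappa<s/p$ and $M>L$. Then $\sigma=1/2$.*

*(iii)* **H.5** *holds with $3ps/(6p+4s)<\beta\le s$ and $M>L$, and* **H.4** *holds with a fixed $A\ge A_0$, where $A_0$ depends only on $d$, $\rho$ and $M/L$. Then $\sigma=1/2$.*

*In each case, with $\tilde\Lambda$ ranging over all estimators,*
$$\lim_{n\to\infty}\ \varepsilon_n^{-1}\inf_{\tilde\Lambda}\sup_{\mathcal P}\mathbb E\|\tilde\Lambda-\Lambda\|_\infty=1 .$$
*The limit is attained by an estimator $\hat\Lambda$ of the form (2), truncated to $[0,1]$, with*
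$$K(z,t)\propto(1-|z|^s-t^\rho)_+,\qquad Lh^s=(1+\rho)B\alpha^\rho=\varepsilon_n. \tag{7}$$
*Moreover, for every $\tau\in(0,1)$,*
$$\inf_{\mathcal P}\mathbb P\big(\|\hat\Lambda-\Lambda\|_\infty\le(1+\tau)\varepsilon_n\big)\to1,\qquad \sup_{\tilde\Lambda}\inf_{\mathcal P}\mathbb P\big(\|\tilde\Lambda-\Lambda\|_\infty<(1-\tau)\varepsilon_n\big)\to0 .$$

Thus $\hat\Lambda\pm(1+\tau)\varepsilon_n$ is a simultaneous confidence band, uniformly over $\mathcal P$. Any band whose maximal half-width is below $(1-\tau)\varepsilon_n$ has worst-case coverage tending to zero. The kernel (7) is not a product: the further a cell is from $x$, the smaller the fraction of its observations that is used.

## 4 Illustration on examples

Condition **H.5** holds with $\kappa=0$ for the asymptotically proportional tails $\bar F_i(z|x)=1-F_{0,i}(z)^{c_i(x)}$, provided $c_i$ is positive and $\beta$-Hölder. It holds with $\kappa=1$ for Pareto or exponential margins with a positive $\beta$-Hölder parameter.

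The Gumbel tail copula with parameter $\theta>1$ can be written as $\mathbb E\min_i\zeta_iy_i$, where the $\zeta_i$ are independent Fréchet variables with shape $\theta$ and mean one. The density of $\log\zeta_i$ is at most $\theta$. By Lemma 4 below, **H.4** therefore holds when $\theta(x)$ is bounded.

For $p=s=\rho=1$, formula (6) reduces to
$$\varepsilon_n=\big\{6\sigma^2LB\log n/(g_0n)\big\}^{1/4}.$$
For any $p$, $s$ and $\rho$, passing from case (i) to case (ii) multiplies the sample size needed for a given small risk by $1/(4\sigma_d^2)$, asymptotically. This factor is about $1.457$ for $d=2$ and decreases to one as $d$ grows.

## 5 Conclusion

The minimax risk for the conditional tail copula, and the exact cost of not knowing the margins, have been determined for the classes of Theorem 3. The optimal tuning uses the parameters of the class and $g_0$; adaptation is not addressed. The theorem does not give the constant when $s>1$, or when $\beta=s$ and $M\le L$. Without **H.4**, it does not cover margins rougher than those of case (ii). The lower limit on $\beta$ in case (iii) is not claimed to be sharp.

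## 6 Proofs

### 6.1 Preliminary results

The letter $c$ denotes constants that may change from line to line. All estimates are uniform in $x$, $y$ and the cells. They are also uniform over distributions that share $g$, the constants in the assumptions and a bound on $\omega_k$. Condition **H.3** implies
$$v_n\to0,\qquad \delta_\ell^{3/2}\le(n\ell^p\alpha)^{-1/2}=o(v_n),\qquad \delta_\ell^2=o(m_n^{-1/2}). \tag{8}$$

Only cells contained in $\mathcal X^+$ are considered. Suppose $k\to0$ and $\delta_k\to0$. By Bernstein's inequality, with probability $1-O(1/n)$, every $k$-cell satisfies $N_D=(1+o(1))\,n\int_Dg$. The same holds for the $\ell$-cells. Except in the lower bound of Theorem 3, **we condition on covariates with this property.**

We first bound the bias. Let $C$ be an $\ell$-cell meeting the ball $\mathcal B(x,h)$, and put
$$b_C(t)=t\{L\operatorname{dist}(x,C)^s+B\alpha^\rho t^\rho\}.$$
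Note that $b_n\asymp h^s+\alpha^\rho$. For $j\in C$, $t\le1$ and $\|u\|\le\alpha(t+o(1))$, conditions **H.1** and **H.2** and homogeneity give
$$|S(u|X_j)-\Lambda(u|x)|\le\alpha\{b_C(t)+o(b_n)\}. \tag{9}$$
By Fubini's theorem,
$$\sum_C\int t\,\nu_{C,x}(dt)=1,\qquad \sum_C\int b_C(t)\,\nu_{C,x}(dt)\le b_n. \tag{10}$$
Each $\nu_{C,x}$ has mass at most $(\ell/h)^p\sup K$, and only $O((h/\ell)^p)$ of them are nonzero.

Call independent vectors $V_j\in[0,1]^d$ *balanced on the $k$-cells* if
$$N_D^{-1}\sum_{j\in D}\mathbb P(V_{i,j}\le u)=u$$
for every $k$-cell $D$, every $i$ and every $u\in[0,1]$. For such vectors, put
$$S_D(u)=\frac1{N_D}\sum_{j\in D}\mathbb P(V_j\le u),\qquad W_D(u)=\frac1{N_D}\sum_{j\in D}\mathbb I\{V_j\le u\}-S_D(u),$$
and $W_{D,i}(u_i)=W_D(1,\dots,1,u_i,1,\dots,1)$. The first lemma is a standard oscillation bound.

**Lemma 1.** *Let the $V_j$ be balanced on the $k$-cells, with $k\to0$ and $\delta_k\to0$. With probability $1-O(1/n)$, for all $D$ and all $u,u'\in[0,1]^d$,*
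$$|W_D(u)-W_D(u')|\le c\{\delta_k(\alpha\|u-u'\|)^{1/2}+\alpha\delta_k^2\}.$$
*In particular, $|W_{D,i}(u_i)|\le c\{\delta_k(\alpha u_i)^{1/2}+\alpha\delta_k^2\}$.*

**Proof.** The second moments of the variables $\mathbb I\{V_j\le u\}-\mathbb I\{V_j\le u'\}$, $j\in D$, sum to at most $dN_D\|u-u'\|$. Apply Bernstein's inequality, with a union bound over the $O(n)$ cells and all pairs of points of the grid $\{0,1/n,\dots,1\}^d$. If $u^-\le u\le u^+$ are the neighboring grid points, then
$$W_D(u^-)-d/n\le W_D(u)\le W_D(u^+)+d/n.$$
Since $1/n\le\alpha\delta_k^2$, the bound extends to all points. ∎

Next, consider a family $\mu=(\mu_C)$ of signed measures on $\{u\in[0,1]^d:\min_iu_i\le\alpha\}$, indexed by the $\ell$-cells. Call it *admissible* if each $\mu_C$ has total variation at most $2(\ell/h)^p\sup K$ and if, for some $x\in\mathcal X$, $\mu_C=0$ unless $C$ meets $\mathcal B(x,h)$. Define
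$$Z(\mu)=\alpha^{-1}\sum_C\int W_C\,d\mu_C,\qquad \sigma^2(\mu)=m_n\operatorname{Var}Z(\mu).$$

**Lemma 2.** *Suppose* **H.3** *holds and the $V_j$ are balanced on the $\ell$-cells. There is a random variable $\Delta_n\ge0$ with $\mathbb E\Delta_n=o(v_n)$ such that, on the event of Lemma 1 for the $\ell$-cells,*
$$|Z(\mu)|\le v_n\sigma(\mu)+\Delta_n\quad\text{simultaneously for all admissible }\mu .$$

The proof is in the Appendix. Because the bound is simultaneous, it applies to a family $\mu$ chosen after seeing the data.

For given $x$ and $y$, write $\lambda=\Lambda(y|x)$ and $\lambda_i=\lambda/y_i\in[\lambda,1]$, and let
$$E_{C,i}(t)=W_C(\alpha ty)-\lambda_iW_{C,i}(\alpha ty_i).$$
For a measurable choice of indices $\iota(C,t)\in\{1,\dots,d\}$, set
$$Z^\iota=\frac1\alpha\sum_C\int E_{C,\iota(C,t)}(t)\,\nu_{C,x}(dt),$$
$$Z_\gamma=\frac1\alpha\sum_C\int\Big\{W_C(\alpha ty)-\frac\gamma d\sum_iW_{C,i}(\alpha ty_i)\Big\}\nu_{C,x}(dt).$$
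Both are of the form $Z(\mu)$ with $\mu$ admissible.

**Lemma 3.** *In the setting of Lemma 2, suppose $S_C(\alpha ty)=\alpha t\lambda+o(\alpha)$, uniformly in $t\le1$ and in the cells meeting $\mathcal B(x,h)$. Then, uniformly over deterministic $\iota$,*
$$m_n\operatorname{Var}Z^\iota\le\frac{\|K\|_2^2}{g(x)}\lambda(1-\lambda)+o(1),$$
$$m_n\operatorname{Var}Z_\gamma\le\frac{\|K\|_2^2}{g(x)}\big\{(1-\gamma)^2\lambda+\gamma^2(1-1/d)(1-\lambda)\big\}+o(1).$$

**Proof.** Each variable has the form
$$\alpha^{-1}\sum_CN_C^{-1}\sum_{j\in C}\{\phi_C(V_j)-\mathbb E\phi_C(V_j)\}.$$
Its variance is at most $\alpha^{-2}\sum_CN_C^{-1}\mathbb E_C\phi_C^2(V)$, where $V$ has distribution function $S_C$ under $\mathbb E_C$. Let $K_C(t)=\nu_{C,x}([t,\infty))$. Then
$$\iint\min(t,t')\,\nu_{C,x}(dt)\,\nu_{C,x}(dt')=\int K_C^2,\qquad \sum_C\int K_C^2\le(\ell/h)^p\|K\|_2^2,$$
where the second relation follows from the Cauchy–Schwarz inequality. Since $N_C\sim n\ell^pg(x)$, it suffices to prove, with the relevant function $\Sigma$, that
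$$\mathbb E_C\phi_C^2\le\alpha\Sigma(\lambda)\int K_C^2+o\big(\alpha(\ell/h)^{2p}\big). \tag{11}$$

For $Z^\iota$, we have $\phi_C=\int\phi_{\iota(C,t),t}\,\nu_{C,x}(dt)$, where
$$\phi_{i,t}=\mathbb I\{V\le\alpha ty\}-\lambda_i\mathbb I\{V_i\le\alpha ty_i\}.$$
Let $t\le t'$ and let $i,i'$ be arbitrary. On $\{V\le\alpha ty\}$, the product $\phi_{i,t}\phi_{i',t'}$ equals $(1-\lambda_i)(1-\lambda_{i'})$. On the rest of $\{V_i\le\alpha ty_i\}$, it is at most $\lambda_i\lambda_{i'}$, because $\phi_{i,t}=-\lambda_i$ and $\phi_{i',t'}\ge-\lambda_{i'}$. Elsewhere it vanishes. Hence
$$\mathbb E_C\phi_{i,t}\phi_{i',t'}\le\alpha t\{\lambda(1-\lambda_i)(1-\lambda_{i'})+(y_i-\lambda)\lambda_i\lambda_{i'}\}+o(\alpha)=\alpha t\lambda(1-\lambda_i)+o(\alpha).$$
As $\lambda_i\ge\lambda$, integration in $t$ and $t'$ gives (11).

For $Z_\gamma$, put $w_i=K_C(V_i/(\alpha y_i))$ and $w=\min_iw_i$. Then
$$\phi_C=(1-\gamma)w-\frac\gamma d\sum_i(w_i-w).$$
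This is a difference of two nonnegative terms, and at most $d-1$ summands are nonzero. Since $(w_i-w)^2\le w_i^2-w^2$,
$$\phi_C^2\le(1-\gamma)^2w^2+\gamma^2\,\frac{d-1}{d^2}\sum_i(w_i^2-w^2).$$
Now $\mathbb E_Cw_i^2=\alpha y_i\int K_C^2$ and $\mathbb E_Cw^2=\alpha\lambda\int K_C^2+o(\alpha(\ell/h)^{2p})$. Together with $y_i\le1$, this gives (11). ∎

The next lemma is a criterion for **H.4**.

**Lemma 4.** *Let $\Lambda(y)=\mathbb E\min_i\zeta_iy_i$, where $\zeta_i>0$ and $\mathbb E\zeta_i\le1$. Suppose that*
$$\mathbb E\big[\zeta_l\,\mathbb I\{\log(\zeta_i/\zeta_{i'})\in J\}\big]\le c_0|J|$$
*for all $l$, all $i\ne i'$ and all intervals $J$. Then* **H.4** *holds with $A=4+6d^2c_0$.*

**Proof.** Let $i^*$ be the almost surely unique minimizer of $\zeta_iy_i$. Let $y_l=\min_iy_i$ and $w=\max_i|v_i/y_i-1|$. Then
$$0\le\zeta_{i^*}v_{i^*}-\min_i\zeta_iv_i\le2w\zeta_ly_l.$$
If $w>1/2$, the expectation of this difference is at most $4w^2y_l$. If $w\le1/2$, the difference vanishes unless, for some $i<i'$,
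$$|\log(\zeta_iy_i/(\zeta_{i'}y_{i'}))|\le\log\frac{1+w}{1-w}\le3w.$$
Its expectation is then at most $6d^2c_0w^2y_l$. Finally, $w^2y_l\le\sum_i(v_i-y_i)^2/y_i$. The linear map $v\mapsto\mathbb E\zeta_{i^*}v_{i^*}$ is therefore the differential of $\Lambda$ at $y$, and **H.4** follows. ∎

The last lemma provides the least favorable distributions. For $t\ge0$, put
$$f_\theta(t)=\operatorname{sign}(\theta)\big(|\theta|-(1+\rho)Bt^\rho\big)_+ .$$

**Lemma 5.** *Let $\sigma=\sigma_d$, or let $\sigma=1/2$ and $M>L$. For all small $\varepsilon>0$, there are distributions of $Y$, indexed by $\theta\in[-\varepsilon,\varepsilon]$, with continuous margins $\bar F_{i,\theta}$ and tail copulas $\Lambda_\theta$, that have the following properties.*

*(a) The inequality in* **H.1** *holds, $\Lambda_\theta(1,\dots,1)=\sigma+\theta$, and $|\Lambda_\theta-\Lambda_{\theta'}|\le|\theta-\theta'|$ on $(0,1]^d$.*

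*(b) If $\sigma=\sigma_d$, the margins do not depend on $\theta$. If $\sigma=1/2$, then $|\bar F_{i,\theta}-\bar F_{i,\theta'}|\le(M/L)|\theta-\theta'|\bar F_{i,\theta}$, and* **H.4** *holds with a constant $A_0(d,\rho,M/L)$.*

*(c) $Y$ is generated from a latent variable with law $P_\theta$ by a random mechanism that does not depend on $\theta$. Moreover, $dP_{\pm\theta}/dP_0=1\pm\chi_\theta$ with $|\chi_\theta|\le c\varepsilon$, and*
$$\mathbb E_0\chi_\theta^2=(\sigma^{-2}+o(1))\int f_\theta^2\qquad\text{uniformly as }\varepsilon\to0 .$$

**Proof.** Write $\int_0^tf_\theta=\theta t+r(t)$. Then
$$|r'(t)|\le(1+\rho)Bt^\rho,\qquad |r(t)|\le Bt^{1+\rho},\qquad |f_\theta-f_{\theta'}|\le|\theta-\theta'|.$$
The support of $f_\theta$ has length $O(\varepsilon^{1/\rho})$.

The latent variable consists of a set $I\subset\{1,\dots,d\}$ and, if $I\neq\emptyset$, a level $T\in(0,1/4)$. Their joint density $p_I(t)$ is specified below, and is zero for the nonempty sets that are not listed. The remaining mass, which is at least $1/2$, is given to $I=\emptyset$. We set $Y=-V$, where the coordinates $V_i$ with $i\notin I$ are independent and uniform on $(1/4,1)$.

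*Case $\sigma=\sigma_d$.* Let $V_i=T$ for $i\in I$, and take
$$p_{\{1,\dots,d\}}=\sigma_d+f_\theta,\qquad p_I=\frac{1-\sigma_d-f_\theta}{d-1}\quad\text{if }|I|=d-1.$$
Each $V_i$ is uniform on $(0,1)$. For $\|u\|\le1/8$, the copula equals
$$(\sigma_d+\theta)\min_iu_i+r(\min_iu_i).$$
This proves (a) and (b). The law $P_\theta$ is affine in $f_\theta$, and $f_{-\theta}=-f_\theta$. Furthermore,
$$\mathbb E_0\chi_\theta^2=\Big(\frac1{\sigma_d}+\frac d{(d-1)(1-\sigma_d)}\Big)\int f_\theta^2+O\Big(\Big(\int f_\theta\Big)^2\Big).$$
The coefficient equals $\sigma_d^{-2}$. The last term is $o(\int f_\theta^2)$ by the Cauchy–Schwarz inequality. This proves (c).

*Case $\sigma=1/2$.* Fix a small $\eta\in(0,1/8]$ with $1-2\eta\ge L/M$, and let $\varepsilon\le\eta/2$. Let $R_1=1$, and let $R_2,\dots,R_d$ be uniform on $[1,1+\eta]$, independent of each other and of everything else. Put $V_i=T/R_i$ for $i\in I$, and take
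$$p_{\{1,\dots,d\}}=\tfrac12+f_\theta,\qquad p_{\{1\}}=\tfrac12-f_\theta,\qquad p_{\{2,\dots,d\}}=\tfrac12-\eta .$$
Then $\mathbb E_0\chi_\theta^2=4\int f_\theta^2$, and (c) holds.

The variable $V_1$ is uniform. For $i\ge2$ and $v\le1/4$, the distribution function of $V_i$ is
$$H_\theta(v)=\mathbb E\int_0^{\min(vR_2,1/4)}(1-\eta+f_\theta(t))\,dt\ \ge\ (1-2\eta)\,\mathbb E\min(vR_2,1/4).$$
Hence $|H_\theta-H_{\theta'}|\le|\theta-\theta'|H_\theta/(1-2\eta)$ on $[0,1/4]$. Beyond $1/4$, the left side decreases and $H_\theta$ increases. This proves the marginal inequality in (b).

Let $c_\theta=(1-\eta+\theta)(1+\eta/2)$, so that $c_\theta\le1$. Put $\zeta_1=\frac12+\theta$ and $\zeta_i=(\frac12+\theta)R_i/c_\theta$ for $i\ge2$. For $\|u\|\le1/8$, set $v_1=u_1$ and, for $i\ge2$, $v_i=H_\theta^{-1}(u_i)\le u_i/(1-2\eta)$. Then $R_iv_i<1/4$ for every $i$. The copula at $u$ is therefore $\mathbb E\min_i\Phi(R_iv_i)$, where $\Phi(t)=(\frac12+\theta)t+r(t)$ is increasing.

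For $i=1$, we have $|\Phi(u_1)-\zeta_1u_1|\le Bu_1^{1+\rho}$. For $i\ge2$, the identity $u_i=c_\theta v_i+\mathbb Er(R_2v_i)$ gives
$$\Phi(R_iv_i)-\zeta_iu_i=r(R_iv_i)-\zeta_i\,\mathbb Er(R_2v_i).$$
Here $\zeta_i=\frac12+O(\eta)$, and $|r(R_iv_i)-r(v_i)|\le B\{(1+\eta)^{1+\rho}-1\}v_i^{1+\rho}$. The last display is thus at most $(\frac12+O(\eta))Bu_i^{1+\rho}$ in absolute value. For $\eta$ small in terms of $\rho$, **H.1** holds with
$$\Lambda_\theta(y)=\mathbb E\min_i\zeta_iy_i.$$

Since $\zeta_i\ge\zeta_1$, we get $\Lambda_\theta(1,\dots,1)=\frac12+\theta$. Also $\partial_\theta\zeta_1=1$, and $\partial_\theta\zeta_i=\frac12+O(\eta)$ for $i\ge2$. This completes (a). Finally, $\zeta_i\le1$ for small $\eta$, and each $\log(\zeta_i/\zeta_{i'})$, $i\ne i'$, has a density bounded by $2/\eta$. Lemma 4 gives **H.4** with $A_0=4+12d^2/\eta$. ∎

### 6.2 Proof of main results

**Proof of Theorem 1 –** Take $V_j=U_j$. These vectors are balanced, and the hypothesis of Lemma 3 follows from (9). Work on the event of Lemma 1, and suppose $e_n<1$.

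For $u_i\le\alpha$, the indicators $\mathbb I\{\hat U_{i,j}\le u_i\}$ and $\mathbb I\{U_{i,j}\le u_i\}$ can differ only if $|U_{i,j}-u_i|\le\alpha e_n$. By Lemma 1, the proportion of such indices in a cell is at most $c\alpha(e_n+\delta_\ell^2)$. With (9) and (10), this yields
$$|\hat\Lambda(y|x)-\Lambda(y|x)-Z_\gamma|\le(1+o(1))b_n+c(e_n+\delta_\ell^2). \tag{12}$$
Part (i) follows from (8) and Lemmas 2 and 3.

For part (ii), the right side of (12) is $o_{\mathbb P}(m_n^{-1/2})$. The variable $m_n^{1/2}Z_\gamma$ is a sum of independent centered terms bounded by $cm_n^{-1/2}$. Its variance $\sigma_n^2$ is bounded as in Lemma 3. Along any subsequence on which $\sigma_n$ converges, Lindeberg's theorem gives the normal limit, or Chebyshev's inequality does if the limit of $\sigma_n$ is zero. This proves (5). ∎

**Proof of Theorem 2 –** Write $\delta=\delta_k$ and $\omega=\omega_k$; both tend to zero. For a $k$-cell $D$, put
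$$G_{D,i}=N_D^{-1}\sum_{j\in D}\bar F_i(\cdot|X_j),\qquad V_{i,j}=G_{D,i}(Y_{i,j}),\quad j\in D. \tag{13}$$
Since $G_{D,i}$ is continuous, these vectors are balanced on the $k$-cells, and hence on the $\ell$-cells. Almost surely there are no ties, and $N_D\hat U_{i,j}$ is the increasing rank of $V_{i,j}$ in $D$.

For $v\in[0,2\alpha]^d$, let $v_i^{(j)}=\mathbb P(V_{i,j}\le v_i)$. Then
$$S_D(v)=\frac1{N_D}\sum_{j\in D}S(v^{(j)}|X_j),\qquad \frac1{N_D}\sum_{j\in D}v^{(j)}=v,\qquad |v_i^{(j)}-v_i|\le2\omega\max(v_i,1/n). \tag{14}$$
To see the last bound when $v_i>0$, note that the $v_i^{(j)}$ are the values of $\bar F_i(z|X_j)$ at a common point $z$. One of them is at most their average $v_i$, and all the others are within $\omega\max(v_i,1/n)$ of that one. Relations (9) and (14) imply the hypothesis of Lemma 3.

Work on the events of Lemma 1 for both side lengths. Let $u=\alpha ty$. Let $\hat u_i$ be the $\lfloor N_Du_i\rfloor$-th smallest of the $V_{i,j}$, $j\in D$, with $\hat u_i=0$ if this index is zero. Then
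$$\hat u_i+W_{D,i}(\hat u_i)=u_i+O(1/N_D).$$
Lemma 1 gives $|\hat u_i-u_i|\le c\{\delta(\alpha\hat u_i)^{1/2}+\alpha\delta^2\}$, and consequently
$$\hat u_i\le2u_i+c\alpha\delta^2,\qquad |\hat u_i-u_i|\le c\{\delta(\alpha u_i)^{1/2}+\alpha\delta^2\}\le c\alpha\delta. \tag{15}$$
A second use of Lemma 1 gives
$$W_D(\hat u)=W_D(u)+O(\alpha\delta^{3/2}),\qquad \hat u_i=u_i-W_{D,i}(u_i)+O(\alpha\delta^{3/2}). \tag{16}$$
Let $\hat S_D(u)$ be the proportion of indices $j\in D$ with $\hat U_j\le u$. It equals $S_D(\hat u)+W_D(\hat u)$. For $D\subset C$, relations (9), (14) and (16) yield
$$\Big|\hat S_D(u)-\frac1{N_D}\sum_{j\in D}\Lambda(\hat u^{(j)}|x)-W_D(u)\Big|\le\alpha\{b_C(t)+o(b_n)+c\delta^{3/2}\}, \tag{17}$$
where $\hat u^{(j)}$ denotes $v^{(j)}$ evaluated at $v=\hat u$.

(i) Here $D=C$. By (14), $\Lambda(\hat u^{(j)}|x)=\Lambda(\hat u|x)+O(\alpha\omega)$. Monotonicity and homogeneity give
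$$\min_i\lambda_i\hat u_i\le\Lambda(\hat u|x)\le\max_i\lambda_i\hat u_i .$$
Since $\lambda_i\le1$, relation (16) gives $\lambda_i\hat u_i=\alpha t\lambda-\lambda_iW_{C,i}(u_i)+O(\alpha\delta^{3/2})$. Thus $\hat S_C(u)-\alpha t\lambda$ lies between $\min_iE_{C,i}(t)$ and $\max_iE_{C,i}(t)$, up to an error of at most
$$\alpha\{b_C(t)+o(b_n)+c(\omega+\delta^{3/2})\}.$$
Now integrate. Take for $\iota(C,t)$ the smallest maximizing index to bound from above, and the smallest minimizing index to bound from below. This gives
$$|\hat\Lambda(y|x)-\Lambda(y|x)|\le\sup_\iota|Z^\iota|+(1+o(1))b_n+c(\omega+\delta^{3/2}). \tag{18}$$
Lemmas 2 and 3, together with (8), give (4).

(ii) Let $\nabla=\nabla\Lambda(y|x)=\nabla\Lambda(u|x)$. Then $\nabla\in[0,1]^d$ and $\nabla^\top u=\Lambda(u|x)$. We claim that
$$\Lambda(\hat u^{(j)}|x)=\nabla^\top\hat u^{(j)}+O(\alpha(\omega^2+\delta^2)). \tag{19}$$
Suppose first that $\min_iu_i\ge\alpha\delta^2$. Then (14) and (15) give $|\hat u_i^{(j)}-u_i|\le c\{\delta(\alpha u_i)^{1/2}+\omega u_i\}$, and **H.4** proves (19). Otherwise, use the bound $\hat u_i^{(j)}\le c(u_i+\alpha\delta^2)$, which holds for every $i$. It shows that
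$$\Lambda(\hat u^{(j)}|x)\le\min_i\hat u_i^{(j)}\le c\alpha\delta^2,\qquad \nabla^\top\hat u^{(j)}\le c\Lambda(u|x)+c\alpha\delta^2\le c\alpha\delta^2 .$$
So (19) holds in this case too.

The average of the $\hat u^{(j)}$ over $j\in D$ is exactly $\hat u$. By (16) and (19), the average in (17) therefore equals
$$\alpha t\lambda-\sum_i\nabla_iW_{D,i}(u_i)+O(\alpha r_n).$$
Write $\nabla_i=\pi_i\lambda_i$, where $\pi_i=\nabla_iy_i/\lambda$ defines a probability vector. If $\lambda=0$, then $\Lambda(\cdot|x)\equiv0$ and any probability vector will do. Average over $D\subset C$ with weights $N_D/N_C$, and integrate. With $Z^i$ denoting $Z^\iota$ for $\iota\equiv i$, we obtain
$$\Big|\hat\Lambda(y|x)-\Lambda(y|x)-\sum_i\pi_iZ^i\Big|\le(1+o(1))b_n+cr_n. \tag{20}$$
The sum $\sum_i\pi_iZ^i$ corresponds to an admissible family. By Minkowski's inequality, it satisfies the first variance bound of Lemma 3. Both conclusions now follow as in the proof of Theorem 1. ∎

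**Proof of Theorem 3 –** Put $J_r=\iint(1-|z|^s-t^\rho)_+^r\,dt\,dz$ for $r=1,2$. By Dirichlet's formula, the set $\{(z,t):t>0,\ |z|^s+t^\rho\le w\}$ has volume
$$\varpi_p\Gamma(1+p/s)\Gamma(1+1/\rho)\,w^{a-2}/\Gamma(a-1).$$
Hence $J_2=2\varpi_p\Gamma(1+p/s)\Gamma(1+1/\rho)/\Gamma(a+1)$. Under (7), $\log h^{-p}\sim p\log n/(sa)$, so (6) gives
$$g_0\,nh^p\alpha\,\varepsilon_n^2J_2\sim2\sigma^2\log h^{-p}. \tag{21}$$

*Upper bound.* With the choices (7), we have $\|K\|_2=J_2^{1/2}/J_1$. A direct calculation and (21) give
$$b_n=\varepsilon_n(1-J_2/J_1),\qquad v_n\|K\|_2\,\sigma g_0^{-1/2}\sim\varepsilon_nJ_2/J_1. \tag{22}$$
These two terms add up to $(1+o(1))\varepsilon_n$, and $v_n\asymp\varepsilon_n$.

Under **H.5**,
$$\omega_k\le2M(k\sqrt p)^\beta(1+\log n)^\kappa$$
as soon as the right side is at most one. Indeed, suppose $\bar F_i(z|x)\le u$ with $u\ge1/n$. Then **H.5** first forces $\bar F_i(z|x')\le2u$, and the bound follows by applying **H.5** again.

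In case (i), take $\gamma=1-\sigma_d$ and $\ell=h(\log n)^{-1/(2p)}$. If the margins are known, then $e_n=0$. Otherwise, use the ranks (3) with $k=h\log n$, and define $V_j$ by (13). The rank $\hat U_{i,j}$ is the image of $V_{i,j}$ under an empirical distribution function. By Lemma 1, this function is within $c\alpha\delta_k$ of the identity on $[0,2\alpha]$. As in (14), $|V_{i,j}-U_{i,j}|\le4\alpha\omega_k$ whenever either variable is at most $2\alpha$. Therefore, with probability $1-O(1/n)$,
$$e_n\le c(\delta_k+\omega_k)=o(\varepsilon_n).$$
Theorem 1(i) applies, with $\Sigma\equiv\sigma_d^2$.

In case (ii), take $k=\ell=h(\log n)^{-w}$ with $\kappa/s<w<1/p$. Then **H.3** holds and $\omega_k=o(\varepsilon_n)$. Theorem 2(i) applies, with $\Sigma\le1/4$.

In case (iii), take $\ell$ as in case (i). Take $k\asymp\varepsilon_n^w$ with $\ell/k$ an integer, where
$$\max\{1/s,1/(2\beta)\}<w<1/s+2/(3p).$$
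The condition on $\beta$ makes this possible. Then $\omega_k^2=o(\varepsilon_n)$ and $\delta_k^2\asymp\varepsilon_n^{2+p/s-pw}=o(\varepsilon_n^{4/3})$. Theorem 2(ii) applies, with $\Sigma\le1/4$.

In each case, combine (12), (18) or (20) with Lemmas 2 and 3 and with (22). Uniformly over $\mathcal P$, we obtain
$$\|\hat\Lambda-\Lambda\|_\infty\le(1+o(1))\varepsilon_n+\Delta_n$$
outside an event of probability $O(1/n)$. After truncation, the error is always at most one. Since $\mathbb E\Delta_n=o(\varepsilon_n)$ and $1/n=o(\varepsilon_n)$, the upper bounds in expectation and in probability follow.

*Lower bound.* Put $\varepsilon=(1-\tau)\varepsilon_n$, and now define $h$ and $\alpha$ by $Lh^s=(1+\rho)B\alpha^\rho=\varepsilon$. Choose a fixed subcube of $\mathcal X$ on which $g\le(1+\tau)g_0$. Place in it $q\asymp h^{-p}$ balls $\mathcal B(x_l,h)$ whose centers are at least $(2+2^{1/s})h$ apart. For $\xi\in\{-1,1\}^q$, let
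$$\theta_\xi(x)=\sum_{l=1}^q\xi_l\,(\varepsilon-L|x-x_l|^s)_+ .$$
The spacing ensures that $|\theta_\xi(x)-\theta_\xi(x')|\le L|x-x'|^s$. Once $2\varepsilon\le L$, this also holds with any exponent $\beta\le s$.

Given $X=x$, let $Y$ have the distribution of Lemma 5 with parameter $\theta_\xi(x)$. If margins are prescribed, transform each coordinate to them. By parts (a) and (b) of that lemma, all these distributions belong to $\mathcal P$. Since $\Lambda(1,\dots,1|x_l)=\sigma+\xi_l\varepsilon$, an estimator with error below $\varepsilon$ recovers every sign $\xi_l$.

Give $\xi$ the uniform prior and reveal the latent variables, which can only help the statistician. Given the covariates, the $q$ testing problems are independent. The probability of recovering all the signs is thus at most $\prod_l(1-\pi_l)$, where
$$\pi_l=\tfrac12\,\mathbb E_0\min\Big\{\prod_j(1+\chi_j),\ \prod_j(1-\chi_j)\Big\}.$$
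The products run over the $j$ with $X_j\in\mathcal B(x_l,h)$. Here $\chi_j$ is the function $\chi_\theta$ with $\theta=\varepsilon-L|X_j-x_l|^s$, evaluated at the $j$-th latent variable.

Put $Q_l=\sum_j\mathbb E_0\chi_j^2$. For $|w|\le1/2$, we have $\log(1+w)\ge w-(\frac12+|w|)w^2$. Since the $\chi_j$ are independent and centered under $P_0$, Jensen's inequality gives
$$\pi_l\ge\tfrac12\exp\big\{-Q_l^{1/2}-(\tfrac12+c\varepsilon)Q_l\big\}.$$

Now average over the covariates. Lemma 5(c), relation (21) and $a>2$ give
$$\mathbb EQ_l\le(1+\tau+o(1))\,\sigma^{-2}g_0\,nh^p\alpha\,\varepsilon^2J_2\le(2-2\tau+o(1))\log q .$$
Each $Q_l$ is a sum of independent nonnegative terms bounded by $c\varepsilon^2$, so $\operatorname{Var}Q_l\le c\varepsilon^2\log q\to0$. By the inequalities of Chebyshev and Markov, with probability tending to one, at least half of the $Q_l$ are at most $(2-\tau)\log q$. On that event,
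$$\sum_l\pi_l\ge q^{\tau/2-o(1)}\to\infty,$$
and so $\prod_l(1-\pi_l)\to0$. This proves the last assertion of the theorem. It also shows that the minimax risk is at least $(1-\tau-o(1))\varepsilon_n$. Since $\tau$ is arbitrary, the proof is complete. ∎

## Appendix

**Proof of Lemma 2 –** We use two published results.

The first is the inequality of Klein and Rio [17, Theorem 1.1]. Let $Z^*=\sup_f\sum_jf_j(V_j)$, where the $V_j$ are independent, the family of $f=(f_j)$ is countable, $|f_j|\le1$ and $\mathbb Ef_j(V_j)=0$. If each sum has variance at most $v$, then for $w>0$,
$$\mathbb P(Z^*\ge\mathbb EZ^*+w)\le\exp\{-w^2/(2v+4\mathbb EZ^*+3w)\}.$$

The second is the chaining bound for Vapnik–Chervonenkis classes [20, Corollary 2.2.8 and Theorem 2.6.4]. For fixed points $z_1,\dots,z_N\in\mathbb R^d$ and independent symmetric signs $\epsilon_j$,
$$\mathbb E\sup_u\Big|\sum_j\epsilon_j\mathbb I\{z_j\le u\}\Big|\le c\sqrt N,$$
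with $c$ depending only on $d$.

When $\min_iu_i\le\alpha$, only the points with $\min_iV_{i,j}\le\alpha$ can satisfy $V_j\le u$. Their expected number in $C$ is at most $d\alpha N_C$. Symmetrization and the chaining bound therefore give
$$\mathbb E\sup_{\min_iu_i\le\alpha}|W_C(u)|\le c(\alpha/N_C)^{1/2}. \tag{23}$$
Also $\operatorname{Var}W_C(u)\le\alpha/N_C$ for these $u$. By Minkowski's inequality within cells and independence between cells, $\sigma(\mu)\le c$ for every admissible $\mu$.

Replace each $\mu_C$ by its image under rounding down to the grid $\{0,1/n,\dots,1\}^d$. On the event of Lemma 1, this changes $Z(\mu)$ by $O(\delta_\ell^2)=o(v_n)$. The variance of each rounding increment of $W_C$ is at most $d/(nN_C)$, so $\sigma(\mu)$ changes by $O((n\alpha)^{-1/2})=o(1)$. It therefore suffices to treat rounded families. For these, $Z(\mu)$ is a linear form in one finite-dimensional random vector, and all the suprema below can be taken over countable subsets.

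Choose $O(h^{-p})$ balls of radius $2h$ such that each $\mathcal B(x,h)$, $x\in\mathcal X$, lies in one of them. Fix $\eta\in(0,1)$. For one such ball and an integer $1\le b\le c/\eta$, let $Z^*$ be the supremum of $Z(\mu)$ over the rounded admissible families that are carried by cells meeting this ball and satisfy $\sigma(\mu)\le b\eta$. This class is symmetric, so $Z^*$ is also the supremum of $|Z(\mu)|$. By (23) and (8),
$$\mathbb EZ^*\le c(n\ell^p\alpha)^{-1/2}=o(v_n).$$
Each observation contributes at most $c/m_n$ to $Z(\mu)$ in absolute value. The Klein–Rio inequality gives
$$\mathbb P(Z^*\ge\mathbb EZ^*+w)\le e^{-\Psi(w)},\qquad \Psi(w)=\frac{m_nw^2}{2b^2\eta^2+c(\mathbb EZ^*+w)}.$$
At $w_0=(b+1)\eta v_n$, for large $n$,
$$\Psi(w_0)=(1+o(1))(1+1/b)^2\log h^{-p}\ge\log h^{-p}.$$
Since $\Psi(w)/w$ is non-decreasing,
$$\mathbb E(Z^*-\mathbb EZ^*-w_0)_+\le w_0e^{-\Psi(w_0)}/\Psi(w_0)=o(h^pv_n).$$

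Sum these bounds over the balls and over $b$. For a given $\mu$, take $b=\lfloor\sigma(\mu)/\eta\rfloor+1$, so that $w_0\le(\sigma(\mu)+2\eta)v_n$. We obtain
$$\mathbb E\sup_\mu\big(|Z(\mu)|-v_n\sigma(\mu)\big)_+\le2\eta v_n+o(v_n),$$
where the supremum is over all rounded admissible families. Since $\eta$ is arbitrary, the lemma follows. ∎
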